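# A SYMMETRIC KRYLOV PROCEDURE THAT MEETS GREENBAUM'S BOUND WITH A CONSTANT NUMBER OF SYNCHRONIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real symmetric matrix of order $n$ with $\|A\|\le1$, available through inexact matrix-vector products, and let $E$ be its spectrum widened by $h$. We give a randomized procedure that, with probability $1-\delta$, computes a numerically orthonormal basis containing $p(A)b$ to within $\delta\|b\|\max_E|p|$ for every polynomial $p$ of degree at most $m$. It also solves $Ax=b$ to within $\delta$ of the minimax residual bound on $E$, Greenbaum's benchmark for $m$ steps in finite precision. For each fixed $\eta>0$: a) the total number of synchronization points depends only on $\eta$, b) vectors are stored with $O(\ell)$ bits per entry, where $\ell$ is of order $\log(nm/(h\delta))$, c) the number of products is $O((m+\ell)(m/h)^\eta)$. A variant uses $O(m)$ products and $(\log(m/h))^{3/4+o(1)}$ synchronizations. For methods that work with polynomials in $A$ applied to one vector, we show that some dependence on $h$ is unavoidable. The procedure also needs a polynomial amount of local scalar work, and its constants are too large for practical use.

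**Key words.** Krylov subspace, orthogonalization, synchronization, finite precision, Christoffel function, Green's function

**AMS Subject Classification.** 65F10, 65F25, 65Y05

## 1. Introduction.

Krylov methods spend their time in matrix-vector products and in orthogonalization. On a parallel computer the products often need only communication between neighbors, while every batch of inner products makes all processors wait for a global sum.

Stathopoulos and Wu [16] addressed this cost with the SVQB method. It orthonormalizes a block of vectors from its Gram matrix with one synchronization per pass, and it places a floor under the small eigenvalues of that matrix. Their count is constant for each block. To make it constant for a whole Krylov computation, one would have to generate all the vectors as a single block. Their experiments include such a block, with thirty Krylov vectors and a condition number near $10^{20}$. The output is orthonormal, but, as they point out, the span of so dependent a set is not numerically determined. No orthogonalization can restore directions that were lost while the block was generated.

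Generating a good block requires polynomials adapted to the spectrum, and learning the spectrum requires inner products. The Lanczos method alternates between the two at every step. In this paper we ask how many alternations are needed.

We prove that for symmetric matrices a constant number is enough, at the price of an arbitrarily small power in the number of products. The standard of comparison is the one that Greenbaum [9] established for the Lanczos and conjugate gradient (CG) methods in finite precision: a polynomial counts according to its size on intervals of radius $h$ around the eigenvalues. If $n$, $1/h$ and the inverse tolerance are polynomially bounded in $m$, our randomized procedure meets this standard for degree $m$ with $O(m^{1+\eta})$ products, $O(\log m)$ bits and $O(1)$ synchronizations, for any fixed $\eta>0$. Nothing is assumed about the spectrum except a bound on $\|A\|$.

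The procedure keeps a set known to contain the spectrum, and it trims this set with one regularized Gram matrix per pass. The difficulty is that unresolved parts of the set can hide other parts from all polynomials of moderate degree. Our main estimate, Lemma 6.1, limits this effect.

Section 2 states the problem and reviews existing methods, and Section 3 describes the procedure. Section 4 treats rounding errors. Section 5 identifies the points that one pass removes, and Section 6 proves the main result, Theorem 6.4. Sections 7 and 8 give the variant with $O(m)$ products and the lower bound.

## 2. Krylov bases and synchronization.

Let $A\in\Re^{n\times n}$ be symmetric with $\|A\|\le1$, and let $b_1,\dots,b_r$ be unit vectors, $r\le n$. Fix a degree $m\ge1$ and $h,\delta\in(0,1/2]$, and put

$$E=\bigcup_{\lambda\in\operatorname{spec}(A)}[\lambda-h,\lambda+h],\qquad \|p\|_E=\max_{x\in E}|p(x)|.$$

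We seek a matrix $Q$ with at most $r(m+1)$ columns such that

$$\|I-Q^TQ\|\le\delta,\qquad \operatorname{dist}\big(p(A)b_i,\operatorname{span}(Q)\big)\le\delta\|p\|_E\quad\text{for all } i \text{ and } \deg p\le m. \tag{2.1}$$

For linear systems, definite or not, we seek vectors $x_i$ with

$$\|b_i-Ax_i\|\le\delta+\min\{\|p\|_E:\ \deg p\le m,\ p(0)=1\}. \tag{2.2}$$

A synchronization point is one global sum of a batch of inner products. Operations on vectors obey the standard floating point model with precision $\epsilon$, without overflow or underflow. A product $Ax$ may carry any error of norm at most $n^2\epsilon\|x\|$. Computations that involve no vectors of length $n$ are replicated on all processors, in extended precision where needed.

Finite precision CG satisfies a minimax bound on $E$ with logarithmically many bits; see [9] and the formulation in [12, Theorem 2]. It uses on the order of $m$ synchronizations. Lanczos in exact arithmetic can converge much faster than such a bound predicts [12], and we do not claim to reproduce that behavior.

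Low-synchronization Gram-Schmidt methods need at least one reduction per vector or per block [17, 4]. The $s$-step methods need on the order of $m/s$ reductions [6, 10]. Their error bounds contain the condition number of the $s$-step basis [2, 3], which can grow exponentially with $s$.

When intervals containing the spectrum are known, orthogonal polynomials on those intervals give iterations with no inner products [14, 1]. The intervals can be estimated adaptively [8, 1]. We know of no published result that attains (2.2) for every spectrum with a constant number of adaptations and nearly $m$ products. Resolving all of $E$ at once with Chebyshev polynomials takes one synchronization, but about $1/h$ products.

Several of our tools are borrowed. Modified moments are used as in [8], and the Christoffel function serves to estimate the support of a measure as in [11]. Chen and Trogdon [5] analyze rounding errors through the polynomials of a well behaved reference measure. The role of Green's functions in matrix iterations is surveyed in [7], and the discretization of potentials in Lemma 5.1 is a standard device [15].

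## 3. The polynomial SVQB method.

An integer $J\ge2$ controls the trade between products and synchronizations. With sufficiently large absolute constants $C_0$ and $c$, let

$$L=\frac{C_0e^{J^2}nm}{h\delta},\qquad \ell=\log L,\qquad \tau=L^{-c},\qquad \epsilon\le\tau^2. \tag{3.1}$$

We write $X\lesssim Y$ if $X\le L^CY$ for an absolute constant $C$ that does not depend on $c$.

Divide $[-2,2]$ into closed *cells* of length $\omega$, the power of two in $(L^{-4}/2,L^{-4}]$. For a union of cells $\Omega$, let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $L^2(\Omega)$. Their recurrence coefficients satisfy $|\alpha_j|,\beta_j\le2$. The vectors $w_j=\pi_j(A)v$ are generated without inner products by

$$w_{-1}=0,\qquad w_0=\pi_0v,\qquad \beta_{j+1}w_{j+1}=(A-\alpha_jI)w_j-\beta_jw_{j-1}. \tag{3.2}$$

Let $\xi$ be a standard Gaussian vector, drawn once, and let $c_{ijk}=\int_\Omega\pi_i\pi_j\pi_k$. A pass of degree $N\le L^4$ is the following.

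ALGORITHM 3.1. $\Omega'=\mathrm{TRIM}(\Omega,N)$

1. Run (3.2) with $v=\xi$ up to degree $2N$.
2. Compute all $\xi^Tw_k$ *(one synchronization)*.
3. Form $S_{ij}=\sum_kc_{ijk}\,\xi^Tw_k$ for $0\le i,j\le N$.
4. Let $\Phi(x)=\pi(x)^T(S+2\tau I)^{-1}\pi(x)$, where $\pi=(\pi_0,\dots,\pi_N)^T$.
5. Keep each cell of $\Omega$ that has a point with $\Phi\le L^4$. Discard each cell on which $\Phi>L^5$ throughout. Treat the other cells either way.

In exact arithmetic $S$ is the Gram matrix of $w_0,\dots,w_N$, and the shift $2\tau I$ plays the part of the eigenvalue floor of SVQB. The vectors themselves are thrown away. A pass stores a constant number of them and does $O(n)$ vector arithmetic per product.

After the passes we apply the variant of SVQB that drops small eigenvalues [16].

ALGORITHM 3.2. $Q=\mathrm{pSVQB}(A,b_1,\dots,b_r,m)$

1. Set $\Omega=[-2,2]$.
2. For each $N$ in a schedule fixed in advance, set $\Omega=\mathrm{TRIM}(\Omega,N)$.
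3. Run (3.2) up to degree $m$ with each $v=b_i$, and collect the vectors in $W$.
4. Compute $W^TW$ *(one synchronization)* and its eigendecomposition $U\Theta U^T$.
5. Set $Q=WU_1\Theta_1^{-1/2}$, using the eigenpairs with eigenvalue at least $\tau$.

The scalar work of a pass is polynomial in $N$, $\ell$ and the number of intervals of $\Omega$. Indeed, the moments of $\Omega$ are rational, and so are $\alpha_j$ and $\beta_j^2$. The gap between the two thresholds in step 5 allows $\Phi$ to be replaced by a nearby rational polynomial, whose crossings of the level $2L^4$ are found by real root isolation. Done this way, a pass adds $O(N)$ intervals.

## 4. Stability analysis.

We first show that the recurrence is stable on any union of cells that contains the spectrum.

Let $\deg p\le d$. Expansion in Legendre polynomials gives $|p|\le(d+1)\omega^{-1/2}\|p\|_{L^2(\Omega)}$ on $\Omega$. If $|p|\le M$ on a cell, Markov's inequality and Taylor's formula give $|p'|\le6d^2M/\omega$ within distance $\omega/(2d^2)$ of that cell. Considering separately points inside and outside this neighborhood, we obtain for $t$ in the cell and every real $x$

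$$\left|\frac{p(x)-p(t)}{x-t}\right|\le\frac{6d^2}{\omega}\,\big(M+|p(x)|\big). \tag{4.1}$$

LEMMA 4.1. *If $\operatorname{spec}(A)\subset\Omega$, the vectors computed by (3.2) satisfy $\|w_j-\pi_j(A)v\|\lesssim\epsilon\|v\|$ for $j\le2L^4$.*

*Proof.* The computed vectors satisfy (3.2) with $v$ replaced by a vector $v'$, $\|v'-v\|\lesssim\epsilon\|v\|$, and with an added term $f_j$ on the right, where $\|f_j\|\lesssim\epsilon(\|w_j\|+\|w_{j-1}\|)$. This includes the rounding of the coefficients. Define

$$R_{ji}(x)=\int_\Omega\frac{\pi_j(x)-\pi_j(t)}{x-t}\,\pi_i(t)\,dt .$$

Taking divided differences in the recurrence for $\pi_j$ and integrating gives

$$\beta_{j+1}R_{j+1,i}=(x-\alpha_j)R_{ji}-\beta_jR_{j-1,i}+\delta_{ji},\qquad R_{0i}=0 .$$

Hence $w_j=\pi_j(A)v'+\sum_{i<j}R_{ji}(A)f_i$. On $\Omega$ we have $|\pi_j|\lesssim1$, and then $|R_{ji}|\lesssim1$ by (4.1). Since $A$ is symmetric, the same bounds hold for $\|\pi_j(A)\|$ and $\|R_{ji}(A)\|$. For $c$ large, induction on $j$ gives $\|w_j\|\le(1+\max_i\|\pi_i(A)\|)\|v\|$, and the claim follows. □

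Except with probability $2nL^{-2}\le\delta$, we have $\|\xi\|\le L$, and all components of $\xi$ in a fixed orthonormal eigenbasis have modulus at least $L^{-2}$. We assume this from now on. No other randomness is used.

For $p=\sum a_j\pi_j$ write $[p]=a^T(S+2\tau I)a$. If $\operatorname{spec}(A)\subset\Omega$, Lemma 4.1 and $|c_{ijk}|\lesssim1$ show that the error in $S$ is $\lesssim\epsilon$, and so at most $\tau$. Thus $S+2\tau I$ is positive definite and

$$\|p(A)\xi\|^2\le[p]\le\|p(A)\xi\|^2+3\tau\|p\|^2_{L^2(\Omega)},\qquad \Phi(x)=\max_{p\ne0,\ \deg p\le N}\frac{p(x)^2}{[p]}. \tag{4.2}$$

At an eigenvalue, $L^{-4}p(\lambda)^2\le[p]$, so $\Phi(\lambda)\le L^4$. By induction, *every set $\Omega$ produced by the algorithm contains the spectrum.*

PROPOSITION 4.2. *Suppose that the final set satisfies*

$$\max_\Omega|p|\le L\|p\|_E\qquad\text{whenever }\deg p\le m. \tag{4.3}$$

*Then the computed $Q$ satisfies (2.1), and vectors satisfying (2.2) can be computed without further products or synchronizations.*

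*Proof.* A backward stable eigensolver gives an exactly orthogonal $U=[U_1,U_2]$ with $\|U\Theta U^T-W^TW\|\lesssim\epsilon$, and the computed eigenvectors are within $\lesssim\epsilon$ of $U$. For $Q_0=WU_1\Theta_1^{-1/2}$ it follows that

$$\|I-Q_0^TQ_0\|\lesssim\epsilon/\tau,\qquad \|Q-Q_0\|\lesssim\epsilon/\sqrt\tau,\qquad \|WU_2\|^2\le2\tau .$$

Therefore $\operatorname{dist}(Wa,\operatorname{span}(Q))\lesssim\sqrt\tau\|a\|$ for all $a$. By Lemma 4.1, $p(A)b_i$ is within $\lesssim\epsilon\|a\|$ of a vector $Wa$ with $\|a\|=\|p\|_{L^2(\Omega)}\le2L\|p\|_E$. This proves (2.1) for $c$ large.

For (2.2), define $[\,\cdot\,]$ from the diagonal block of the computed $W^TW$ that belongs to $b_i$. The inequalities in (4.2) then hold with $b_i$ in place of $\xi$. Let $q_*$ minimize

$$\mathcal F(q)=[1-xq]+\tau\|q\|^2_{L^2(\Omega)},\qquad \deg q<m,$$

and form $x_i$ from $W$ and the coefficients of $q_*$. Since $\mathcal F(q_*)\le\mathcal F(0)\le2$, we have $\|x_i-q_*(A)b_i\|\lesssim\epsilon/\sqrt\tau$.

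Let $p$ attain the minimum in (2.2), so that $\|p\|_E\le1$. By (4.3) and (4.1), the polynomial $q=(1-p)/x$ satisfies $|q|\lesssim1$ on $\Omega$. Hence

$$\|b_i-Aq_*(A)b_i\|^2\le\mathcal F(q_*)\le\mathcal F(q)\le\|p\|_E^2+L^C\tau ,$$

and (2.2) follows. □

Condition (4.3) does not require $\Omega$ to be close to $E$. Only the gaps of $E$ that polynomials of degree $m$ can exploit have to be found.

## 5. What one pass removes.

Let $F$ be a finite union of nondegenerate compact real intervals. Its Green's function is

$$g_F(z)=\int\log|z-t|\,d\mu_F(t)+\gamma_F ,$$

where $\mu_F$ is a probability measure on $F$ without atoms and $\gamma_F$ is a constant. It is continuous and subharmonic in the plane, zero on $F$, and positive and harmonic elsewhere. We use the following standard facts [13].

* (G1) $|p(z)|\le e^{d\,g_F(z)}\max_F|p|$ if $\deg p\le d$ (Bernstein's lemma).
* (G2) If $g_G\le H$ on $F$, then $g_G\le g_F+H$ everywhere. In particular, enlarging a set decreases its Green's function.
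* (G3) $g_F(x+iy)$ is even in $y$, nondecreasing in $|y|$, and convex in $\log|y|$. This is inherited from the kernel.
* (G4) $|\nabla\log g_F(x+iy)|\le1/y$ for $y>0$ (Harnack's inequality).
* (G5) At distance $d$ from an interval of length $2s$, the Green's function of that interval is at most $\operatorname{arccosh}(1+d/s)\le\sqrt{2d/s}$.

Write $g=g_E$. By (G1), condition (4.3) holds once $g\le\ell/m$ on $\Omega$. By (G2) and (G5),

$$g(z)\le\sqrt{2\operatorname{dist}(z,E)/h},\qquad g\le\log(8/h)\le\ell\ \text{ on }[-2,2]. \tag{5.1}$$

Applying (G2) to translates of $E$ shows that

$$|g(x)-g(x')|\le\sqrt{2\omega/h}\le1/L\quad\text{if $x$ and $x'$ lie in one cell.} \tag{5.2}$$

Let $y_0=L^{-13}$. By (G5), the Green's function of a cell is at most $L^{-4}$ at $t+iy_0$ for each $t$ in that cell.

LEMMA 5.1. *Let $G$ be the union of $E$ and any collection of cells, and let $x\in\Omega$. Suppose that $g_G(x)\ge32\ell/N$ and that*

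$$g_G(t+iy_0)\le L^{-4}+64\,g_G(x)\quad\text{for all }t\in\Omega .$$

*Then $\Phi(x)>L^5$ in a pass of degree $N$.*

*Proof.* Let $d=\lceil32\ell/g_G(x)\rceil\le N$. Since $g_G\le g$, (5.1) gives $32\ell\le d\,g_G(x)\le33\ell$. Choose $t_j$ with $\mu_G((-\infty,t_j])=(j-\frac12)/d$, and put $P(z)=e^{d\gamma_G}\prod_{j=1}^d(z-t_j)$.

The counting function of the $t_j$ differs from the distribution function of $d\mu_G$ (the measure $\mu_G$ multiplied by $d$) by at most $1/2$. For $z=t+iy_0$ with $|t|\le2$, the variation of $s\mapsto\log|z-s|$ on $[-2,2]$ is at most $2\log(5/y_0)$. Integration by parts therefore gives

$$\big|\log|P(z)|-d\,g_G(z)\big|\le\log(5L^{13}).$$

Define the real polynomial $p(t)=L^{-14}\operatorname{Re}\big(\zeta P(t+iy_0)\big)$, where $|\zeta|=1$ and $\zeta P(x+iy_0)>0$. At an eigenvalue, $g_G(\lambda+iy_0)\le L^{-4}$ by (5.1). Using $d\le L^4$, the hypothesis, and (G3), we obtain

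$$|p|\le1\ \text{ on }\operatorname{spec}(A),\qquad |p|\le L^{2112}\ \text{ on }\Omega,\qquad p(x)\ge L^4 .$$

For $c$ large, (4.2) gives $[p]\le2L^2$, and so $\Phi(x)\ge L^6/2>L^5$. □

LEMMA 5.2. *Let $F=\Omega\cup E$, $x\in\Omega$ and $y\ge\omega$. If $\operatorname{dist}(x,E)\ge2y$ and $g_F(x+iy)\ge96\ell/N$, then $\Phi(x)>L^5$.*

*Proof.* Let $G$ consist of $E$ and the cells of $\Omega$ that do not meet $(x-2y,x+2y)$. Then $g_G$ is positive and harmonic in the disc $|z-x|<2y$. By Harnack's inequality in that disc and (G2),

$$3g_G(x)\ge g_G(x+iy)\ge g_F(x+iy)\ge96\ell/N .$$

If $t$ lies in one of the cells included in $G$, then $g_G(t+iy_0)\le L^{-4}$. Every other $t\in\Omega$ has $|t-x|\le3y$, and (G3) and (G4) give

$$g_G(t+iy_0)\le g_G(t+iy)\le e^3g_G(x+iy)\le64\,g_G(x).$$

Thus Lemma 5.1 applies. □

The lemma measures the visibility of a gap by the Green's function of the *current* set. The gaps that we must find are those where the Green's function of $E$ is large. The former function can be far smaller than the latter, and the next section controls the difference.

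## 6. A constant number of passes.

The following estimate says that $F$ cannot shield much if $g$ drops by a fixed proportion as one approaches $F$ from height $Y$.

LEMMA 6.1. *Let $F$ be a finite union of nondegenerate compact real intervals, and let $0<a\le1/2$, $Y>0$ and $0<t_0\le H$. Suppose that every $x\in F$ satisfies*

$$g(x)\le H\qquad\text{and}\qquad g(x)\le(1-a)\max\{t_0,\ g(x+iY)\}. \tag{6.1}$$

*Put $M=1024/a$. Then every $z$ with $\operatorname{Im}z\ge Y$ and $g(z)\ge t_0$ satisfies*

$$g_F(z)\ge H\,M^{-1-(5/a)\log(2H/t_0)} .$$

*Proof.* Define

$$\psi(t)=\inf\{g_F(z):\ \operatorname{Im}z\ge Y,\ g(z)\ge t\}.$$

By (G2), $g_F\ge g-H$, so $\psi(t)\ge H$ for $t\ge2H$. Since $\log(1+a/4)\ge a/5$, it suffices to prove

$$\psi(t)\ge\psi(t')/M\qquad\text{for }t\ge t_0,\quad t'=(1+a/4)t . \tag{6.2}$$

We may assume $\psi(t')>0$. Put

$$f=\max\Big\{0,\ g-(1-a/2)t-\frac{256\,t}{\psi(t')}\,g_F\Big\},\qquad \tilde g(x+iy)=g\big(x+i\max\{|y|,Y\}\big).$$

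The function $\tilde g$ is continuous, and $\tilde g\ge g$ by (G3). The function $f$ is continuous, nonnegative, and subharmonic off $F$. At a point of $F$ where $\tilde g\le(1+a/2)t$, condition (6.1) gives $g\le(1-a/2)t$, so $f$ vanishes there. Consequently $f$ is subharmonic on every open set on which $\tilde g\le(1+a/2)t$. One such set is the bounded open set $D=\{\tilde g<t'\}$.

We claim that $f\le at/4$ on $\partial D$. Let $z=x+iy\in\partial D$, so that $\tilde g(z)=t'$. There are two cases.

a. If $|y|\ge Y$, then $g(z)=t'$ and $g_F(z)\ge\psi(t')$. Hence $f(z)=0$.

b. If $|y|<Y$, then $g(x+iY)=t'$ and $g_F(x+iY)\ge\psi(t')$. Let $s=aY/16$, and consider the rectangle $|x'-x|\le s$, $|y'|\le Y$. On it, (G4) gives

$$\tilde g\le e^{a/16}t'\le(1+a/2)t,\qquad g_F(x'+iy')\ge\frac{|y'|}{2Y}\,\psi(t').$$

So $f$ is subharmonic inside the rectangle, is at most $at$ there, and vanishes where $|y'|\ge s/8$. If $|y|\ge s/8$, then $f(z)=0$. Otherwise the disc of radius $s$ about $z$ lies in the rectangle, and the strip $|y'|<s/8$ covers less than a quarter of its area. The mean value inequality gives $f(z)\le at/4$.

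By the maximum principle, $f\le at/4$ in $D$. Now let $\operatorname{Im}z\ge Y$ and $g(z)\ge t$. If $g(z)\ge t'$, then $g_F(z)\ge\psi(t')$. If not, then $z\in D$ and

$$\frac{at}2-\frac{256\,t}{\psi(t')}\,g_F(z)\le\frac{at}4 ,$$

which means $g_F(z)\ge\psi(t')/M$. This proves (6.2). □

The loss in Lemma 6.1 depends on the ratio of the levels $H$ and $t_0$. It does not depend on the number of intervals in $F$, or on the range of their lengths. We next verify (6.1) near $E$, with an $a$ that depends only on $J$. From now on,

$$a=\frac1{48J},\qquad M=\frac{1024}a,\qquad T=\max\big\{(32m/h)^{1/J},\ (48J)^2\big\}.$$

LEMMA 6.2. *Let $h/(2m^2)\le\rho\le4$ and $Y=T\rho$. If $x$ is real and $\operatorname{dist}(x,E)\le\rho$, then*

$$g(x)\le(1-a)\max\{1/(2m),\ g(x+iY)\}.$$

*Proof.* If $g(x+iY)\le1/(4m)$, the claim follows from (G3), so assume the opposite. Choose $x_0\in E$ with $|x-x_0|\le\rho$. Put $y_1=h/(128m^2)$ and $y_2=\rho\sqrt T$. By (5.1),

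$$g(x_0+iy_1)\le1/(8m)\le g(x+iY)/2 .$$

Write $\log y_2=(1-\theta)\log Y+\theta\log y_1$. Since $Y/y_2=\sqrt T$ and $Y/y_1\le T^{2J+1}$, we have $1/(6J)\le\theta\le1$. Using (G3), and (G4) to move between $x$ and $x_0$,

$$\begin{aligned}g(x)\le g(x+iy_2)&\le e^{1/\sqrt T}\big((1-\theta)g(x_0+iY)+\theta g(x_0+iy_1)\big)\\&\le e^{2/\sqrt T}(1-\theta/2)\,g(x+iY).\end{aligned}$$

Because $2/\sqrt T\le\theta/4$, the last factor is at most $e^{-\theta/4}\le1-\theta/8\le1-a$. □

We can now follow the passes. In each phase, they refine $\Omega$ through all length scales, but only in a limited range of values of $g$.

PROPOSITION 6.3. *Let $1\le k\le m$. After $2J\lceil(5J/a)\log M\rceil$ passes of degree*

$$N=\big\lceil384\,\ell\,k\,T^3M^{1+7/a}\big\rceil ,$$

*we have $g\le1/k$ on $\Omega$.*

*Proof.* Since $M^{1+7/a}=e^{O(J\log J)}$, a large $C_0$ ensures $T\le L^{1/2}$ and $N\le L^4$. Define $T_0$ by $\log T_0=a\log T/(5\log M)$.

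Suppose that $g\le H$ on $\Omega$, with $H>1/k$, and let $H'=\max\{H/T_0,1/k\}$. We show that $g\le H'$ on $\Omega$ after $2J$ more passes. Put

$$\rho_j=4T^{-j},\qquad s_j=(1+3a)^jH'/2 .$$

Let $j_*$ be the first index with $\rho_j\le h/(2m^2)$. Then $j_*\le2J$, and $1/(2m)\le s_j\le H'$ for $j\le j_*$. We claim that after $j\le j_*$ passes,

$$\text{every }x\in\Omega\text{ has }\quad g(x)\le s_j\quad\text{or}\quad\operatorname{dist}(x,E)\le\rho_j . \tag{6.3}$$

This is trivial for $j=0$. Assume it for some $j<j_*$, and set

$$F=\Omega\cup E,\qquad Y=T\rho_j,\qquad t_0=s_j/(1-a)\le s_{j+1}.$$

Passes only shrink $\Omega$, so $g\le H$ on $F$. The second condition in (6.1) holds trivially where $g\le s_j$, and by Lemma 6.2 at the other points of $F$. Also $2H/t_0\le4T_0$. Hence, for every real $x$ with $g(x)\ge t_0$, Lemma 6.1 and (G3) give

$$g_F(x+iY)\ge HM^{-1-(5/a)\log(4T_0)}\ge\frac{H}{T\,M^{1+7/a}} .$$

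Let $y=\rho_{j+1}/4=Y/(4T^2)$, and note that $y\ge h/(8m^2T)\ge\omega$. By (G4),

$$g_F(x+iy)\ge\frac{H}{4T^3M^{1+7/a}}\ge\frac{96\ell}N .$$

By Lemma 5.2, each cell that survives the next pass contains a point with $g<t_0$ or with distance less than $\rho_{j+1}/2$ from $E$. In the first case, (5.2) gives $g\le t_0+1/L\le s_{j+1}$ on the whole cell, because $1/L\le as_j$. In the second case the whole cell is within $\rho_{j+1}$ of $E$. This proves (6.3).

For $j=j_*$, the second alternative in (6.3) implies $g(x)\le1/m\le H'$ by (5.1). Thus $g\le H'$ on all of $\Omega$.

Initially we may take $H=8/h\le T^J/k$. Therefore $\lceil J\log T/\log T_0\rceil=\lceil(5J/a)\log M\rceil$ phases suffice. □

THEOREM 6.4. *Let $A$ be real symmetric with $\|A\|\le1$, let $b_1,\dots,b_r$ be unit vectors with $r\le n$, and let $m\ge1$, $h,\delta\in(0,1/2]$ and $J\ge2$. Assume the precision (3.1), that is, $O(\ell)$ bits with $\ell=O(J^2+\log(nm/(h\delta)))$. There is a schedule for which Algorithm 3.2, with the final step of Proposition 4.2, attains (2.1) and (2.2) with probability at least $1-\delta$. It uses*

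$$O(J^3\log J)\ \text{ synchronization points}$$

*and*

$$rm+e^{O(J\log J)}(m+\ell)\,(m/h)^{3/J}\ \text{ matrix-vector products}.$$

*All implied constants are absolute.*

*Proof.* Apply Proposition 6.3 with $k=\lceil m/\ell\rceil$. Each pass takes $2N$ products and one synchronization. Afterwards $g\le\ell/m$ on $\Omega$, so (G1) gives (4.3), and Proposition 4.2 applies. The final steps take $rm$ products and one synchronization. □

Taking $J=\max\{2,\lceil3/\eta\rceil\}$ gives the statement in the abstract. The set $\Omega$ does not depend on the vectors $b_i$. Once it has been computed, each further starting vector costs $m$ products, and each further block of them costs one synchronization.

## 7. Further optimizations.

The extra factor in the number of products can be removed by stopping Proposition 6.3 early and finishing with cheaper passes. The number of synchronizations is then no longer constant, but it is $o(\log m)$ whenever $1/h$ is polynomially bounded in $m$.

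THEOREM 7.1. *Let $A$, $b_i$, $m$, $h$ and $\delta$ be as in Theorem 6.4, and let $\Lambda=\log(32m/h)$. With probability at least $1-\delta$, conditions (2.1) and (2.2) can be attained with $rm+O(m)$ products, $O(\log(nm/(h\delta)))$ bits, and $O\big(\Lambda^{3/4}(\log\Lambda)^{1/4}\big)$ synchronization points.*

*Proof.* Suppose that $g\le H$ on $\Omega$, where $\ell/m<H\le\ell$. We first show that a pass of degree $\lceil128\ell/H\rceil$ halves this bound. Applying (G2) to each cell gives $g(t+iy_0)\le H+L^{-4}$ on $\Omega$. Lemma 5.1 with $G=E$ then gives $\Phi(x)>L^5$ at every $x\in\Omega$ with $g(x)\ge H/4$. By (5.2), $g\le H/2$ on the surviving cells. If we repeat this until $H\le\ell/m$, the degrees grow geometrically and have sum $O(m)$.

Now take $J=1+\lceil(\Lambda/\log\Lambda)^{1/4}\rceil$. The passes of Proposition 6.3 use at most $\ell kX$ products, where $\log X=O(J\log J+\Lambda/J)$.

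If $m\ge\ell X$, run them with $k=\lfloor m/(\ell X)\rfloor$. This takes at most $m$ products and gives $H\le2\ell X/m$, so $O(\log X)$ halvings finish the work. If $m<\ell X$, start halving at once from $H=\log(8/h)\le\Lambda$. Then $O(\log(\Lambda X))$ halvings suffice.

In both cases there are $O(J^3\log J+\Lambda/J+\log\Lambda)$ passes, which is the stated order. Proposition 4.2 completes the proof. □

## 8. The dependence on h.

We now show that, for methods based on one starting vector, a constant number of synchronizations cannot be combined with a cost independent of $h$. The example has eigenvalues on many scales, as does the one in [12].

Call a method *polynomial of size $N$* if it has the following form. At each synchronization it chooses at most $N$ vectors $p(A)b$ with $\deg p\le N$, and receives their pairwise inner products. At the end it returns $q(A)b$ with $\deg q<N$. Its choices may be adaptive and random, and its vectors are formed exactly. In the example below, $b$ has equal components along all eigenvectors. It can therefore replace $\xi$, and our procedure is then of this form.

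PROPOSITION 8.1. *Let $K,m,N$ be positive integers with $B=\lfloor\log m/\log(64K)\rfloor\ge1$. For every sufficiently small $h$, there are a random positive definite $A$ with $\|A\|\le1$ and a unit vector $b$ with the following properties. The minimum in (2.2) is always at most $h^{1/4}$. However, if an inner product $u^Tv$ may carry an adversarial error up to $h^K\|u\|\|v\|$, then every polynomial method of size $N$ with fewer than $B$ synchronizations leaves a residual above $h^{1/8}$ with probability at least $1/2$.*

*Proof.* Put $\theta=h^{1/(2B)}$, $k=4KB$, $n=kB$ and $b=n^{-1/2}(1,\dots,1)^T$. Let $A$ be diagonal with entries

$$\lambda_{ij}=\frac{\theta^i}4\Big(3+\cos\frac{\phi_i+2\pi j}k\Big),\qquad0\le i<B,\quad0\le j<k,$$

where the $\phi_i$ are independent and uniform on $[0,2\pi)$.

Let $P_i(x)=\prod_j(1-x/\lambda_{ij})$, $e_i=(32K)^{B-1-i}$ and $p=\prod_iP_i^{e_i}$. Then $\deg p\le(64K)^B\le m$. Within $h$ of an eigenvalue of group $i$, and for small $h$, we have

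$$|P_{i'}|\le1\ \ (i'<i),\qquad |P_i|\le\theta^B,\qquad |P_{i'}|\le\theta^{-2k(i'-i)}\ \ (i'>i).$$

Since $2k\sum_{s\ge1}s(32K)^{-s}\le B/2$, it follows that $\|p\|_E\le\theta^{B/2}=h^{1/4}$.

Write $M_i(p)=\max_{|z|\le\theta^i}|p(z)|$. If $p(\theta^iz)$ has roots $z_s$, then

$$|p(\theta^it)|\ge M_i(p)\prod_s\frac{|t-z_s|}{1+|z_s|}.$$

The variable $\lambda_{i0}/\theta^i$ has a fixed continuous distribution. So there is $\gamma>0$, independent of $h$, such that each fixed $p$ of degree at most $N$ satisfies

$$\|p(A)b\|\ge\gamma M_i(p) \tag{8.1}$$

except with probability $1/(2NB)$ over $\phi_i$.

Number the synchronizations from zero. At number $i$, the adversary evaluates $n^{-1}\sum(pq)(\lambda_{i'j})$, but in the groups $i'>i$ it replaces $pq$ by its Taylor polynomial at zero of degree $k-1$. The power sums $\sum_j\lambda_{i'j}^s$ with $s<k$ do not depend on $\phi_{i'}$. Hence these answers depend only on $\phi_0,\dots,\phi_i$, and the polynomials chosen at number $i$ are independent of $\phi_i$.

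With probability at least $1/2$, (8.1) therefore holds for all these polynomials, and also for the final residual polynomial with the next unused index $i$. On this event Cauchy's estimate bounds each error by

$$2\theta^kM_i(p)M_i(q)\le2h^{2K}\gamma^{-2}\|p(A)b\|\,\|q(A)b\| ,$$

which is admissible for small $h$. (If an answer would be inadmissible, the adversary gives the exact value instead.) The residual polynomial equals one at zero, so the residual is at least $\gamma>h^{1/8}$. □

## 9. Conclusions.

We have shown that for symmetric matrices the constant synchronization count of SVQB can be extended from one block to a whole Krylov computation. Regularized Gram matrices are used to improve the polynomials that generate the block. After $O(J^3\log J)$ such passes, one application of SVQB gives a basis that captures every polynomial of degree $m$, relative to its size on the widened spectrum. The passes cost $O((m+\ell)(m/h)^{3/J})$ products for fixed $J$, and the word length is logarithmic. With $O(m)$ products, $(\log(m/h))^{3/4+o(1)}$ synchronizations suffice.

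These are complexity results. We have not optimized the constants or tested the procedure numerically, and the exponents $3$ and $3/4$ need not be optimal. The proofs rely on the spectrum being real, and they make no claim for nonsymmetric matrices.
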